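\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf Exact Decentralized Equilibria and Spontaneous Aggregate Fluctuations in a Linear-Quadratic Mean Field Game with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study a scalar, discounted linear-quadratic game with $N$ agents, additive individual and common noises, and the state average in the drift. Each agent observes only its own state and the common noise. We treat the regime in which the mean field equilibrium is stable, but the usual decentralized strategies amplify the sampling error of the average at a rate $\lambda>0$. First, we prove that for every large $N$ the game has an exact Nash equilibrium against general nonlinear decentralized deviations. It is symmetric and linear, with second moments bounded uniformly in time and in $N$. Then we describe all equilibria with these three properties. The average follows the mean field until time $(2\lambda)^{-1}\log N$, when it makes an excursion of order one that is independent of the common noise. Along subsequences, this excursion converges to a Gaussian variable times a deterministic profile. The profile solves a three-dimensional differential equation and is unique under an explicit parameter condition. Finally, fluctuations of order one recur forever, while the time average of the aggregate variance, given the common noise, has exact order $1/\log N$. In particular, for large $N$ no such equilibrium has a time-invariant feedback kernel.

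\section{Introduction}

{\it Mean field games} (MFGs), introduced in \cite{HMC06,LL07}, replace a game with many agents by a limit problem. Their practical appeal is that the limit suggests strategies which use only local information. In the {\it linear-quadratic} (LQ) case these strategies are obtained by a fixed-point argument \cite{HCM07} or by the direct approach \cite{HZ20}, and are then shown to form an $\epsilon$-Nash equilibrium. On a finite horizon one can take $\epsilon=O(1/N)$ \cite{HY21}. When the agents are coupled only through their costs, exact decentralized equilibria are known \cite{WZFL23}.

Cong, Shi and Wang \cite{CSW25} applied the direct approach to a model with common noise in which the state average enters the dynamics. They observed that the cross adjoint variables disappear in the limit, leaving two Riccati equations. For the infinite horizon they state, with the proof omitted, that stabilizing solutions of these equations give an $\epsilon$-Nash equilibrium \cite[Theorem 3.3]{CSW25}.

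However, the two Riccati equations do not ensure the stability of the difference between the actual average and the mean field. For cooperative agents, this stability appears as a separate Hurwitz condition in \cite{WZZ20}. When it fails, the strategies of \cite{CSW25} can give every agent an infinite cost (Remark \ref{fail}). The agents then have a reason to learn about the average from their own states, and what they can learn depends on what the others do. This is the problem of forecasting the forecasts of others \cite{T83}. We ask whether the $N$-agent game still has an equilibrium, and what replaces the mean field.

We answer these questions for scalar states, additive noises and a deterministic initial state, under assumptions (A1)--(A3) below. The contributions are as follows.

$\bullet$ For every large $N$ there is an {\it exact} decentralized Nash equilibrium. It is symmetric, linear and uniformly bounded in mean square (Theorem \ref{exist}). We keep the term that corresponds to the cross adjoint variables. The main estimate uses the fact that a large fluctuation reveals itself to the agents.

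$\bullet$ In every uniformly bounded sequence of symmetric linear equilibria, the average leaves the mean field at time $t_N=(2\lambda)^{-1}\log(2\lambda N)$. Along subsequences, the departure is asymptotically $Z\varphi(t-t_N)$, where $Z$ is standard Gaussian and $\varphi$ is a positive pulse solving (\ref{ode}) (Theorem \ref{first}). Proposition \ref{profile} gives a condition under which $\varphi$ is unique.

$\bullet$ These equilibria never settle. Given the common noise, the variance of the average reaches a level independent of $N$ in every time window slightly longer than $t_N$. Its time average has order $1/\log N$ (Theorem \ref{long}).

Recent results on long horizons and large populations under displacement monotonicity \cite{CZ26,R26,TZ26} concern agents who observe all states or all noises. The nonconvergence example of \cite{CR20} rests on punishments, which play no role here. In economics, learning from endogenous signals is known to support sentiment-driven fluctuations and to amplify small aggregate shocks \cite{BWW15,ABH21,CG21}. Dynamical instability is proposed as a source of aggregate volatility in \cite{BBLT14}. In our model the fluctuation is seeded by the finite population itself and is stopped by exact best responses. The logarithmic escape time from an unstable point is classical \cite{K81}. We also borrow the forward--backward pairing of \cite{PW99} and the link between filtering error and entropy \cite{D70}.

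Section 2 formulates the problem. Section 3 contains the results and their proofs. Section 4 gives an example, and Section 5 concludes.

We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|_2$ for the norm of $L^2(dt)$. The space $L^2_\rho$ has inner product $\la y,y'\ra_\rho=\E\int_0^\infty e^{-\rho t}yy'\,dt$ and norm $\|\cdot\|_\rho$. A superscript $(N)$ denotes the average over the agents. The constants $c,C>0$ may change from line to line. They depend only on the coefficients and on the bound $M$ of Definition \ref{lin}, unless indicated otherwise.

\section{Problem formulation}

The state and the cost of agent $i$, $1\le i\le N$, are
\begin{gather}
dx_i=\big[Ax_i+u_i+Gx^{(N)}+f\big]dt+dW_i+\sigma_0\,dW_0,\qquad x_i(0)=\xi,\label{state}\\
J_i=\E\int_0^\infty e^{-\rho t}\big[Q(x_i-\varGamma x^{(N)}-\eta)^2+u_i^2\big]dt.
\end{gather}
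The control gain, the control weight and the individual volatility have been scaled to one. By the discounting transformation in \cite[Remark 2.1]{CSW25}, this is a special case of the infinite-horizon model of that paper.

\noindent{\bf (A1)} The coefficients and $\xi$ are real constants, $Q>0$, $\rho>0$, and $W_0,\dots,W_N$ are independent standard Brownian motions.

Let $\mathcal F_t$ be the underlying filtration and $\mathcal F^0_t$ the filtration of $W_0$.

\begin{mydef}
A decentralized strategy of agent $i$ is a progressively measurable functional of the paths of $x_i$ and $W_0$. It is admissible, given the other strategies, if the closed-loop system has a weak solution with $x_i,u_i\in L^2_\rho$. A profile of admissible strategies is a Nash equilibrium if no agent can lower its cost by changing to another admissible strategy.
\end{mydef}

\begin{Remark}
The other agents keep their strategies, so their controls react to a deviation. The filtration in \cite{CSW25} also contains $W_i$. That would let agent $i$ read $Gx^{(N)}$ off (\ref{state}), so we exclude it. The strategies constructed in \cite{CSW25} use only $x_i$ and $W_0$.
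\end{Remark}

Let $P$ be the positive root of $P^2+(\rho-2A)P=Q$, and put
\[
\kappa=P-A,\qquad b=\kappa+\rho,\qquad \lambda=G-\kappa,\qquad \mu=\lambda+b,\qquad h=PG-Q\varGamma .
\]

\noindent{\bf (A2)} $\kappa>0$ and $h>\lambda b$.

\noindent{\bf (A3)} $\lambda>0$.

These assumptions are in force throughout. They imply $G>0$ and $h>0$. The second Riccati equation of \cite{CSW25} reads
\begin{equation}\label{K}
K^2+(b-\lambda)K=h,
\end{equation}
and its positive root satisfies $K>\lambda$. With $\bar c=((P+K)f-Q\eta)/(b+K)$, the mean field equilibrium is
\[
d\bar x=\big[(\lambda-K)\bar x-\bar c+f\big]dt+\sigma_0\,dW_0,\qquad \bar x(0)=\xi,\qquad \bar u=-(P+K)\bar x-\bar c .
\]
Thus (A2) says that the individual closed loop and the mean field equilibrium are both exponentially stable.

\begin{Remark}\label{fail}
The usual strategies are $u_i=\bar u-P(x_i-\bar x)$. They give
\[
d(x^{(N)}-\bar x)=\lambda(x^{(N)}-\bar x)dt+dW^{(N)}.
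\]
If $\lambda$ were negative, the error would have variance $O(1/N)$ for all time. If $2\lambda\ge\rho$ and $\varGamma\ne1$, every $J_i$ is infinite. So the infinite-horizon result of \cite{CSW25} needs a further hypothesis.
\end{Remark}

We next describe the strategies that are linear in the whole observed path. Let $u^0$ be $\mathcal F^0_t$-adapted, and let
\begin{equation}\label{public}
dx^0=[(A+G)x^0+u^0+f]dt+\sigma_0\,dW_0,\qquad x^0(0)=\xi .
\end{equation}
Agent $i$ can compute
\begin{equation}\label{Y}
X_i=x_i-x^0,\qquad Y_i(t)=X_i(t)-\int_0^t(AX_i+u_i-u^0)\,ds .
\end{equation}
With $z:=X^{(N)}$, we have $dY_i=Gz\,dt+dW_i$.

\begin{mydef}\label{lin}
A symmetric linear profile has the form
\[
u_i=u^0-PX_i+v_i,\qquad v_i(t)=\int_0^tk(t,s)\,dY_i(s),
\]
where $k$ is deterministic and $|k(t,\cdot)|_2$ is locally bounded. It is $M$-regular if $\|x_i(t)\|+\|u_i(t)\|\le M$ for all $t$.
\end{mydef}

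For such a profile, $X_i$ and $Y_i$ determine each other through a linear Volterra equation. The process $z$ is centered, Gaussian and independent of $W_0$. Hence
\[
x^0=\E[x^{(N)}|W_0],\qquad \|z(t)\|^2=\operatorname{Var}\big(x^{(N)}(t)\,\big|\,W_0\big).
\]
We study the following problem.

\noindent{\bf (PE)}: Find exact Nash equilibria that are $M$-regular with $M$ independent of $N$, and determine the behavior of $x^{(N)}$ in them.

\section{Main results}

\subsection{The equilibrium conditions}

Boldface letters denote integral operators in time:
\begin{gather*}
(\bk y)(t)=\int_0^tk(t,s)y(s)ds,\qquad (\ba y)(t)=\int_0^te^{-\kappa(t-s)}y(s)ds,\\
(\bb y)(t)=\int_t^\infty e^{-b(s-t)}y(s)ds .
\end{gather*}
A star denotes the adjoint in $L^2_\rho$, so that $\ba^*=\bb$.

For a symmetric linear profile, $dX_i=(-\kappa X_i+v_i)dt+dY_i$. Thus $X_i(t)=\int_0^tT(t,s)dY_i(s)$, where $\bT=\ba(1+\bk)$. Put $\bR=(1-G\bT)^{-1}=1+G\mathbf S$. Averaging gives
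\begin{equation}\label{z}
dz=(\lambda z+v^{(N)})dt+dW^{(N)},\qquad z(t)=\int_0^tS(t,s)\,dW^{(N)}(s).
\end{equation}
For deterministic $l$,
\begin{equation}\label{split}
\int l\,dY_1=\int l\,d(W_1-W^{(N)})+\int l\,dY^{(N)} .
\end{equation}
The first term on the right has variance $(1-1/N)|l|_2^2$ and is independent of $W^{(N)}$. The second is a linear functional of $W^{(N)}$. For $N\ge2$ it follows that
\begin{equation}\label{rows}
|k(t,\cdot)|_2\le\sqrt2\|v_1(t)\|,\quad |T(t,\cdot)|_2\le\sqrt2\|X_1(t)\|,\quad |S(t,\cdot)|_2=\sqrt N\|z(t)\|.
\end{equation}

Suppose that a Volterra kernel has rows bounded by $C$ in $L^2$. By Cauchy--Schwarz and Fubini, the operator has norm at most $C/\sqrt\rho$ on $L^2_\rho(t_0,\infty)$, for every $t_0$. The same holds for its adjoint, which involves only future values. So, when $X_1$ and $v_1$ are bounded in mean square, $\bk$ and $\bT$ have norm at most $C$ on these spaces, and $\bR$ has norm at most $C\sqrt N$.

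The influence of agent 1 on the population is measured by
\begin{equation}\label{p}
p=\frac1N\,\bb\bR^*\big[G\bT^*(\ell-Pu_1)+G\bk^*u_1-\varGamma\ell\big],\qquad \ell=Q(x_1-\varGamma x^{(N)}-\eta).
\end{equation}
Write $p=p^0+p_1$. Here $p^0$ is obtained by replacing $(x_1,x^{(N)},u_1)$ with $(x^0,x^0,u^0)$. The term $p_1$ is obtained by replacing $(x_1,x^{(N)},u_1,\eta)$ with $(X_1,z,v_1-PX_1,0)$. Since $2b>\rho$, the operator bounds give, for a regular profile,
\begin{equation}\label{psmall}
\|p^0(t)\|+\|p_1(t)\|\le CN^{-1/2},\qquad \|p_1(t)-p_1(s)\|\le C|t-s|^{1/2}.
\end{equation}
Let $\mathcal Y_t$ be the filtration of $Y_1$, and let $\chi=h\bb z$.

\begin{mythm}\label{foc}
Fix $M$. For large $N$, an $M$-regular symmetric linear profile is a Nash equilibrium if and only if, for almost every $t$,
\begin{align}
u^0+Px^0&=-\E\big[\bb(hx^0+Pf-Q\eta)+p^0\,\big|\,\mathcal F^0_t\big],\label{F0}\\
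v_1&=-\E[\chi+p_1\,|\,\mathcal Y_t].\label{F1}
\end{align}
\end{mythm}

\begin{proof}
Let agent 1 deviate. Primes denote the new processes. We realize the original profile with the same Brownian motions and write $\delta$ for differences. Define $X_1',Y_1'$ by (\ref{Y}), and put
\[
w=u_1'-u^0+PX_1'-\int k\,dY_1' .
\]
Every $Y_j$ changes by $G\int\delta z\,dt$. So $\delta x_j=G\bT\delta z$ for $j\ne1$, and
\[
\delta x_1=\ba w+G\bT\delta z,\qquad \delta z=\frac1N\bR\ba w,\qquad \delta u_1=w-P\delta x_1+G\bk\delta z .
\]
The map $w\mapsto G\bk\delta z$ is causal, acts pathwise and has norm at most $CN^{-1/2}$. Hence an admissible deviation has $w\in L^2_\rho$. Expanding the cost,
\[
J_1'-J_1=2\big\la u_1+\bb(\ell-Pu_1)+p,\;w\big\ra_\rho+Q\|\delta x_1-\varGamma\delta z\|_\rho^2+\|\delta u_1\|_\rho^2 .
\]
It\^o's formula and the identity $(b+\kappa)P=P^2+Q$ give
\[
\E[\bb(\ell-Pu_1)|\mathcal F_t]=Px_1+\E[\bb(hx^{(N)}+Pf-Q\eta)|\mathcal F_t].
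\]
So the linear term is $2\la\Theta,w\ra_\rho$, where
\[
\Theta=\big[u^0+Px^0+\bb(hx^0+Pf-Q\eta)+p^0\big]+\big[v_1+\chi+p_1\big].
\]
The first bracket is a function of $W_0$. The second is centered and, together with $Y_1$, independent of $W_0$. Thus (\ref{F0})--(\ref{F1}) are equivalent to $\E[\Theta(t)|\mathcal Y_t\vee\mathcal F^0_t]=0$.

Every bounded step process $w$ with compact support that is adapted to $\mathcal Y_t\vee\mathcal F_t^0$ comes from an admissible deviation. Indeed, the agent recovers $Y_1=Y_1'-G\int\delta z\,dt$ step by step. This proves necessity.

For sufficiency we check that a deviation yields no extra information. The process $\tilde x=x_1'-\xi-\sigma_0W_0$ satisfies $d\tilde x=\alpha\,dt+dY_1$, where $\alpha$ and $Y_1$ are causal functionals of $(x_1',W_0)$. Moreover, $z$ is a causal functional of $(Y_1,W_2,\dots,W_N)$. By the density formula for processes of diffusion type \cite[Chapter 7]{LS01}, the law of $(\tilde x,W_0,W_2,\dots,W_N)$ on $[0,t]$ has the following density with respect to Wiener measure:
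\[
\exp\Big(\int\alpha\,d\tilde x-\frac12\int\alpha^2ds\Big)\exp\Big(\int Gz\,dY_1-\frac12\int G^2z^2ds\Big).
\]
The first factor does not involve $W_2,\dots,W_N$. By Bayes' formula, their conditional law on $[0,t]$, given $(x_1',W_0)$ on $[0,t]$, is the same function of $Y_1$ as without the deviation. So $\Theta(t)$ has conditional mean zero given the deviator's observations. Therefore $\la\Theta,w\ra_\rho=0$ and $J_1'\ge J_1$. By symmetry, the same holds for every agent.
\end{proof}

Condition (\ref{F1}) involves only $k$. Once $k$ is known, (\ref{F0}) is a small perturbation of the mean field problem.

\begin{mylem}\label{pub}
Suppose that $\|X_1(t)\|+\|v_1(t)\|$ is bounded by a constant independent of $t$ and $N$. For large $N$, equations (\ref{public}) and (\ref{F0}) have a unique solution that is bounded in mean square, and
\[
\|x^0(t)-\bar x(t)\|+\|u^0(t)-\bar u(t)\|\le CN^{-1/2}.
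\]
\end{mylem}

\begin{proof}
First regard $p^0$ as a given bounded process, and put $\check p=\E[p^0|\mathcal F^0_t]$. Write
\[
\E[\bb(hx^0+Pf-Q\eta)|\mathcal F^0_t]=Kx^0+\bar c+\alpha.
\]
By (\ref{K}), the drift of $\alpha$ is $(b+K)\alpha+K\check p$. Boundedness forces
\[
\alpha(t)=-K\,\E\Big[\int_t^\infty e^{-(b+K)(s-t)}p^0(s)ds\,\Big|\,\mathcal F^0_t\Big].
\]
Then $(x^0-\bar x)'=(\lambda-K)(x^0-\bar x)-\alpha-\check p$. So there is a unique bounded solution. It is an affine function of $p^0$, Lipschitz in the norm $\sup_t\|\cdot\|$, and it equals $(\bar x,\bar u)$ when $p^0=0$. By (\ref{p}), $p^0$ is an affine function of $(x^0,u^0)$ with coefficients of size $CN^{-1/2}$ in the same norm. The contraction principle concludes the proof.
\end{proof}

\subsection{Existence of an exact equilibrium}

The following identities will also be used for approximate problems. Let
\[
d\zeta=-\zeta\,dt+dW^{(N)},\qquad \zeta(0)=0,\qquad z^\circ=z-\zeta .
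\]
Then $\|\zeta\|\le N^{-1/2}$ and $(z^\circ)'=\lambda z+v^{(N)}+\zeta$.

\begin{mylem}\label{lyap}
Let $\chi(t)$ be a linear functional of $W^{(N)}$ with $\chi'=b\chi-hz$. Suppose that $v_1=-\vartheta\,\E[\chi+q|\mathcal G_t]$ for some $\sigma$-fields $\mathcal G_t$, where $0\le\vartheta\le1$, $\|q\|\le\epsilon$ and $N^{-1/2}\le\epsilon$. Put
\[
\hat\chi=\E[\chi|\mathcal G_t],\qquad \tilde z=z-\E[z|\mathcal G_t].
\]
Then
\begin{equation}\label{pair}
\la z^\circ,\chi\ra'=\mu\la z^\circ,\chi\ra-h\|z\|^2-\vartheta\|\hat\chi\|^2+O\big(\epsilon(\|z\|+\|\chi\|+\epsilon)\big).
\end{equation}
If $\vartheta=1$, the function $F=\la z^\circ,\chi\ra-\frac12(\lambda-b)\|z^\circ\|^2$ satisfies
\begin{equation}\label{F}
F'=-\|\hat\chi-\lambda z\|^2-(h-\lambda b)\|z\|^2+\mu\la\tilde z,\chi\ra+O\big(\epsilon(\|z\|+\|\chi\|+\epsilon)\big).
\end{equation}
\end{mylem}

\begin{proof}
By (\ref{split}), $v^{(N)}$ can be replaced by $v_1$ in inner products with $z$ or $\chi$. Differentiation now gives (\ref{pair}). For $\vartheta=1$ it also gives
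\[
(\|z^\circ\|^2)'=2\lambda\|z\|^2-2\la z,\hat\chi\ra,
\]
up to an error of the same form. Combine the two formulas, using $\la z,\chi\ra=\la z,\hat\chi\ra+\la\tilde z,\chi\ra$.
\end{proof}

Apart from the error term, the only term in (\ref{F}) without a sign involves the error in estimating the {\it present} value of $z$. An agent can make this error small relative to the size of a large fluctuation.

\begin{mythm}\label{exist}
Under (A1)--(A3) there are $M$ and $N_0$ such that, for every $N\ge N_0$, the game has an $M$-regular symmetric linear Nash equilibrium.
\end{mythm}

\begin{proof}
By Theorem \ref{foc} and Lemma \ref{pub}, it suffices to find $k$ satisfying (\ref{F1}) with $X_1$ and $v_1$ bounded in mean square, uniformly in $t$ and $N$.

{\it Step 1: approximate problems.} Let $n$ be a power of two. We work on $[0,n]$, divided into cells of length $1/n$. Let $\mathcal G_t$ be generated by the increments of $Y_1$ over the cells completed by time $t$. Let $\mathcal K_n$ be the Banach space of kernels with the following properties. Each $k(t,\cdot)$ is constant on every completed cell and vanishes elsewhere, and these constants are continuous in $t$ on each closed cell. The norm is the supremum norm.

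For $k\in\mathcal K_n$, define $p_1$ as before, with all integrals ending at $n$. Set $q=p_1/\max(1,\|p_1\|)$ and
\[
\chi(t)=h\int_t^ne^{-b(s-t)}z(s)ds+\lambda e^{-b(n-t)}z(n).
\]
All these variables are jointly Gaussian. So $-\E[\chi+q|\mathcal G_t]$ is the integral against $dY_1$ of a kernel $\Lambda(k)\in\mathcal K_n$. By (\ref{split}), the covariance matrix of the observed increments is at least $1/(2n)$ times the identity. Also, $\chi+q$ is H\"older continuous in $t$, uniformly for $k$ in bounded sets. Hence $\Lambda$ is continuous and compact.

Suppose that $k=\vartheta\Lambda(k)$ with $0\le\vartheta\le1$. Multiply (\ref{pair}), with $\epsilon=1$, by $e^{-\mu t}$ and integrate. Since $z^\circ(0)=0$ and $\chi(n)=\lambda z(n)$, we obtain
\[
\int_0^n\|z\|^2dt+\|z(n)\|^2\le C_n .
\]
This bounds $\chi$, then $v_1$, and then $k$, independently of $\vartheta$. Schaefer's fixed-point theorem gives a fixed point $k^n$ of $\Lambda$.

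{\it Step 2: bounds independent of $N$ and $n$.} Fix $t_0\in[0,n]$ and $0<\theta\le\min(1,b/2)$. For the fixed point, put
\[
\varpi(t)=e^{-\theta|t-t_0|},\qquad \Sigma=\int_0^n\varpi\big(\|z\|^2+\|\hat\chi\|^2\big)dt+\varpi(n)\|z(n)\|^2 .
\]
The definition of $\chi$ gives $\int\varpi\|\chi\|^2\le C\Sigma$. We have $F(0)=0$ and $F(n)\ge\frac\mu4\|z(n)\|^2-C$. Integrate $(\varpi F)'$ by means of (\ref{F}), with $\epsilon=1$. Since $h>\lambda b$, Young's inequality gives
\begin{equation}\label{Sig}
c\Sigma\le C\theta\Sigma+C\int_0^n\varpi\|\tilde z\|^2dt+C_\theta,
\end{equation}
where $c$ and $C$ do not depend on $\theta$.

Let $\delta\le1$ be a multiple of $1/n$, and let $t'$ be the last grid point not exceeding $t$. Extend all processes by zero to negative times. We estimate $z(t)$ by $(Y_1(t')-Y_1(t'-\delta))/(G\delta)$. By (\ref{z}),
\[
\|\tilde z(t)\|^2\le\frac C\delta+C\delta\int_{t-2\delta}^t\big(\|z\|^2+\|v^{(N)}\|^2\big)ds .
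\]
Since $\|v^{(N)}\|\le\|\hat\chi\|+1$, this yields $\int\varpi\|\tilde z\|^2\le C\delta^2\Sigma+C_{\theta,\delta}$. Fix $\theta$ small, and fix $\delta$ small and dyadic. For $n\ge1/\delta$, (\ref{Sig}) gives $\Sigma\le C$.

As $t_0$ is arbitrary, (\ref{z}) now bounds $\|z(t)\|$ uniformly. This bounds $\|\chi(t)\|$ and $\|v_1(t)\|$, and also $\|X_1(t)\|$ because $\kappa>0$. Hence the estimates (\ref{psmall}) for $p_1$ apply, and $q=p_1$ for large $N$. Moreover, $z$ and $\chi+p_1$ are uniformly H\"older continuous with exponent $1/2$ in mean square.

{\it Step 3: compactness.} Fix such an $N$. Extend $k=k^n$ by zero and regard it as an element of
\[
\mathcal X=L^2(\mathbb R_+^2,e^{-\rho t}dt\,ds).
\]
Its rows are bounded, so its mass outside large bounded sets is uniformly small. By the Kolmogorov--Riesz criterion, it remains to control translations in the two variables.

For a translation by $\delta$ in $t$, divide time into blocks of length $\sqrt\delta$. On each block, freeze $\chi+p_1$ at its initial value. This makes an error of at most $C\delta^{1/4}$. The conditional expectations $m_t$ of the frozen variable form a martingale, so
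\[
\int_{\rm block}\|m_{t+\delta}-m_t\|^2dt=\int_{\rm block}\big(\|m_{t+\delta}\|^2-\|m_t\|^2\big)dt\le C\delta .
\]
Summing over the blocks and using (\ref{split}), we get
\begin{equation}\label{tmod}
\|k(t+\delta,s)-k(t,s)\|_{\mathcal X}\le C\delta^{1/4}.
\end{equation}

For translations in $s$, put $k_s=k(\cdot,s)$ and $a_s(t)=e^{-\kappa(t-s)}1_{t\ge s}$. Let $D_s$ denote the coefficient of $dW_1(s)$ in a Gaussian variable. Then
\begin{gather*}
D_sz=\tfrac1N\bR(a_s+\ba k_s),\qquad D_sv_1=k_s+G\bk D_sz,\\
D_sX_1=a_s+\ba k_s+G\bT D_sz .
\end{gather*}
Consequently, $\Theta_1=v_1+\chi+p_1$ satisfies
\[
D_s\Theta_1=k_s+\mathbf Mk_s+\mathbf M'a_s+r_s .
\]
Here $\mathbf M$ and $\mathbf M'$ do not depend on $s$ and have norm at most $CN^{-1/2}$ on $L^2_\rho(0,n)$. The remainder $r$ comes from the terminal term of $\chi$, and $\|r\|_{\mathcal X}\le Ce^{-\rho n/2}$.

Since $\Theta_1(t)$ is orthogonal to the observed increments, the function
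\[
s\longmapsto D_s\Theta_1(t)+G\la\Theta_1(t),z(s)\ra
\]
has mean zero on each cell completed by time $t$. Let $\delta\le1$ be a positive multiple of $1/n$, and put $\Delta=\|k(t,s+\delta)-k(t,s)\|_{\mathcal X}$. On the region $t\ge s+2\delta$, subtract the mean-zero relations for the cells containing $s$ and $s+\delta$, and use
\[
\|a_{s+\delta}-a_s\|_\rho^2\le C\delta e^{-\rho s},\qquad \|z(s+\delta)-z(s)\|^2\le C\delta .
\]
On the region $t<s+2\delta$ we have $k(t-2\delta,s)=k(t-2\delta,s+\delta)=0$, so (\ref{tmod}) applies. Altogether,
\[
\Delta\le CN^{-1/2}\Delta+C\delta^{1/4}+Ce^{-\rho n/2}.
\]
The first term on the right is absorbed for large $N$. Since $k$ is a step function in $s$, a general translation is controlled by the two neighboring multiples of $1/n$. Thus $(k^n)$ is relatively compact in $\mathcal X$.

{\it Step 4: the limit.} Along a subsequence, $k^n\to k$ in $\mathcal X$. On bounded intervals the kernels $T$ and $S$ then converge in Hilbert--Schmidt norm. Together with the uniform bounds of Step 2, this shows that $z,X_1,v_1,\chi,p_1$ converge in $L^2_\rho$ to the processes associated with $k$. The bounds pass to the limit. So does the orthogonality of $\Theta_1(t)$ to the dyadic increments of $Y_1$ before time $t$, for almost every $t$. As these variables are jointly Gaussian, this is (\ref{F1}).
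\end{proof}

\subsection{The first aggregate fluctuation}

\begin{mydef}
A profile is the first component $\varphi$ of a bounded solution $(\varphi,\psi)$, defined on $\mathbb R$, of
\begin{equation}\label{ode}
\varphi'=\lambda\varphi-\frac{I}{1+I}\,\psi,\qquad \psi'=b\psi-h\varphi,\qquad I(t)=G^2\int_{-\infty}^t\varphi^2ds,
\end{equation}
such that $e^{-\lambda t}\varphi(t)\to1$ as $t\to-\infty$.
\end{mydef}

The meaning of (\ref{ode}) is as follows. If $z=Z\varphi$ with $Z$ standard Gaussian, then $I$ is the precision of an agent's observation of $Z$. The population average of the estimates of $Z$ is $ZI/(1+I)$. For $I=0$ we recover the unstable equation of Remark \ref{fail}, and for $I=\infty$ the homogeneous mean field system.

\begin{mypro}\label{profile}
Every profile is positive and has $I_\infty:=I(+\infty)<\infty$. As $t\to+\infty$, $\varphi'/\varphi\to-\nu$, where
\[
0<\nu\le\min\{\lambda,K-\lambda\},\qquad (\lambda+\nu)(b+\nu)=h\,\frac{I_\infty}{1+I_\infty}.
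\]
There is at most one profile if
\begin{equation}\label{uniq}
\min\{\lambda,K-\lambda\}\le b .
\end{equation}
\end{mypro}

\begin{proof}
Put $\omega=I/(1+I)$. Then
\[
(e^{-\mu t}\varphi\psi)'=-e^{-\mu t}(\omega\psi^2+h\varphi^2)<0,
\]
because a nonzero solution of a linear system never vanishes. Since $e^{-\mu t}\varphi\psi\to0$ at $+\infty$, we have $\varphi\psi>0$. So $\varphi$ and $\psi$ are both positive.

The ratio $r=\psi/\varphi$ solves
\[
r'=\omega r^2+(b-\lambda)r-h .
\]
The coefficient $\omega$ is strictly increasing. If $r'\ge0$ at some time, then $r$ blows up in finite time. Hence $r'<0$, and $r$ decreases to the positive root $r_\infty$ of $\omega_\infty r^2+(b-\lambda)r=h$.

Put $m=\omega r$, so that $\varphi'/\varphi=\lambda-m$. Its limit satisfies $m_\infty(m_\infty+b-\lambda)=h\omega_\infty$, and therefore $m_\infty\le K$. If $I_\infty$ were infinite, then $m_\infty=K>\lambda$ and $\varphi$ would decay exponentially, a contradiction. So $I_\infty<\infty$, and $\varphi,\psi\to0$ at $+\infty$. Moreover,
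\[
0>r'/r=m+b-\lambda-h/r>m+b-\lambda-h/r_\infty=m-m_\infty .
\]

Now use $I$ as the independent variable, with $\varPhi=G^2\varphi^2$ and $\varPsi=G\psi$. Then $r=\varPsi/\sqrt\varPhi$, and
\begin{equation}\label{inI}
\frac{d\varPhi}{dI}=2(\lambda-\omega r),\qquad \frac{d\varPsi}{dI}=\frac{b\varPsi-h\sqrt\varPhi}{\varPhi}=:g(\varPhi,\varPsi).
\end{equation}
As $\varPhi$ vanishes at both ends of $(0,I_\infty)$, the mean of $m$ over this interval is $\lambda$. The concavity of $\omega$ in $I$ gives $m_\infty I/I_\infty\le m<m_\infty$. Thus $\lambda<m_\infty\le2\lambda$. The assertions about $\nu=m_\infty-\lambda$ follow.

Assume (\ref{uniq}). Along every profile we then have $h/r<h/r_\infty=b+\nu\le2b$. Wherever $h/r<2b$,
\[
\frac{\partial g}{\partial\varPhi}=\frac{\varPsi}{\varPhi^2}\Big(\frac h{2r}-b\Big)<0 .
\]
Take two distinct profiles, and let $I_*$ be the smaller of their values of $I_\infty$. The corresponding solutions of (\ref{inI}) never meet on $(0,I_*)$. Otherwise the profiles would differ by a time shift, which the normalization at $-\infty$ excludes.

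Suppose that $\varPsi_1\ge\varPsi_2$ and $\varPhi_1\le\varPhi_2$ at some point. While these inequalities hold, $r_1>r_2$, so $\varPhi_2-\varPhi_1$ strictly increases. At a point where $\varPsi_1=\varPsi_2$, the sign of $\partial g/\partial\varPhi$ gives $d(\varPsi_1-\varPsi_2)/dI>0$. The inequalities therefore persist up to $I_*$, and $\varPhi_2(I_*)>0$. So the first profile ends at $I_*$, and $\varPsi_1(I_*)=0<\varPsi_2(I_*)$. This is a contradiction.

The same argument applies with the indices exchanged. After relabeling, we must therefore have $\varPhi_1>\varPhi_2$ and $\varPsi_1>\varPsi_2$ on all of $(0,I_*)$. Then
\[
\frac{d}{dI}(\varPhi_1-\varPhi_2)\le2\omega\varPsi_2\big(\varPhi_2^{-1/2}-\varPhi_1^{-1/2}\big)\le\frac{m_2}{\varPhi_2}(\varPhi_1-\varPhi_2).
\]
The coefficient is integrable at $I=0$, since $(m_2/\varPhi_2)\,dI=d(\lambda t-\log\varphi_2)$. Gronwall's inequality gives $\varPhi_1\le\varPhi_2$, again a contradiction.
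\end{proof}

Define
\[
t_N=\frac{\log(2\lambda N)}{2\lambda},\qquad Z=\sqrt{2\lambda N}\int_0^\infty e^{-\lambda s}\,dW^{(N)}(s).
\]
For each $N$, the variable $Z$ is standard Gaussian and independent of $W_0$.

\begin{mythm}\label{first}
Assume (A1)--(A3). Fix $M$, and take any sequence of $M$-regular symmetric linear Nash equilibria with $N\to\infty$. Every subsequence has a further subsequence and a profile $\varphi$ such that, for every $L$,
\begin{equation}\label{conv}
\sup_{0\le t\le t_N+L}\big\|x^{(N)}(t)-\bar x(t)-Z\varphi(t-t_N)\big\|\longrightarrow0 .
\end{equation}
If $2\lambda>\rho$, then along the same subsequence
\begin{equation}\label{rate}
(2\lambda N)^{\rho/(2\lambda)}\,\|x^{(N)}-\bar x\|_\rho^2\longrightarrow\int_{\mathbb R}e^{-\rho t}\varphi(t)^2dt\in(0,\infty).
\end{equation}
In particular, a profile exists. Under (\ref{uniq}) it is unique, and the whole sequence converges.
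\end{mythm}

\begin{proof}
By Lemma \ref{pub}, $x^{(N)}-\bar x=z+O(N^{-1/2})$ in mean square, uniformly in time. Put $\beta(t)=e^{\lambda(t-t_N)}$, and note that $N^{-1/2}\le C\beta(t)$.

{\it Step 1: small fluctuations are not corrected.} Let $E(t)^2=\int_0^t\|z\|^2ds$. Since $v^{(N)}=G\bk z+\int k\,dW^{(N)}$, we have
\[
\|v^{(N)}(t)\|\le|k(t,\cdot)|_2\big(GE(t)+N^{-1/2}\big).
\]
On the other hand, (\ref{F1}), (\ref{split}) and (\ref{psmall}) give
\[
\|v_1\|^2=-\la v^{(N)},\chi\ra-\la v_1,p_1\ra\le C\|v^{(N)}\|+CN^{-1/2}\|v_1\|.
\]
Together with (\ref{rows}), these inequalities yield
\begin{equation}\label{quad}
|k(t,\cdot)|_2\le C\big(E(t)+N^{-1/2}\big),\qquad \|v^{(N)}(t)\|\le C\big(E(t)^2+N^{-1}\big).
\end{equation}
By (\ref{z}),
\begin{equation}\label{duh}
z(t)=\int_0^te^{\lambda(t-s)}dW^{(N)}(s)+\int_0^te^{\lambda(t-s)}v^{(N)}(s)ds .
\end{equation}
The first term has norm at most $\beta(t)$ and equals $\beta(t)Z+O(N^{-1/2})$. As long as $\|z\|\le2\beta$, (\ref{quad}) bounds the second term by $C\beta^2$. So $\|z\|\le2\beta$ holds until $\beta$ reaches a fixed small constant. After that time we use the boundedness of $z$. Thus $\|z\|\le C\beta$ at all times, and
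\begin{equation}\label{early}
|k(t,\cdot)|_2\le C\beta(t),\qquad \|z(t)-\beta(t)Z\|\le C\big(\beta(t)^2+N^{-1/2}\big).
\end{equation}

{\it Step 2: only the direction $Z$ survives.} Put
\[
y=z-\la z,Z\ra Z,\qquad E_y(t)^2=\int_0^t\|y\|^2ds,\qquad H(t)=\int_0^t(E_y+N^{-1/2})ds .
\]
Project (\ref{duh}) onto the orthogonal complement of $Z$ and use (\ref{early}). Since $e^{\lambda(t-s)}\beta(s)=\beta(t)$, we obtain
\[
\|y(t)\|\le CN^{-1/2}+C\beta(t)H(t),\qquad H'(t)\le CN^{-1/2}(1+\sqrt t)+C\beta(t)H(t).
\]
The integral of $\beta$ over $[0,t_N+L]$ is bounded independently of $N$. By Gronwall's inequality, on this interval
\begin{equation}\label{perp}
\|y(t)\|+E_y(t)\le C_LN^{-1/2}(\log N)^{3/2}.
\end{equation}

{\it Step 3: the limit equation.} Let $\varphi_N(t)$, $\psi_N(t)$ and $V_N(t)$ be the inner products of $Z$ with $z$, $\chi$ and $v^{(N)}$ at time $t_N+t$. They are uniformly bounded, and
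\[
\varphi_N'=\lambda\varphi_N+V_N+O(N^{-1/2}),\qquad \psi_N=h\bb\varphi_N .
\]
Fix $t\le L$. Let $l(s)=\la z(s),Z\ra$ for $s\le t_N+t$, and put $I_N(t)=G^2|l|_2^2\le C_L$. Then
\[
V_N(t)=G\int k(t_N+t,s)l(s)ds+o(1).
\]
By (\ref{perp}), $G\int l\,dY^{(N)}=I_N(t)Z+o(1)$ in mean square. Test (\ref{F1}) against $G\int l\,dY_1$, and use (\ref{split}) and (\ref{psmall}). This gives
\[
V_N+I_N(V_N+\psi_N)=o(1),
\]
uniformly for almost every $t\le L$.

By the Arzel\`a--Ascoli theorem, a subsequence of $\varphi_N$ converges locally uniformly to a bounded function $\varphi$. The bound $|\varphi_N(t)|\le C\min(1,e^{\lambda t})$ makes the convergence uniform for $t\le L$. It also gives the convergence of $I_N$ and $\psi_N$. So the limit solves (\ref{ode}), and (\ref{early}) gives the normalization at $-\infty$. Together with (\ref{perp}), this proves (\ref{conv}).

Formula (\ref{rate}) follows by dominated convergence, since $\|z\|\le C\min(1,\beta)$. The last assertions follow from Theorem \ref{exist} and Proposition \ref{profile}.
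\end{proof}

\subsection{The long-run behavior}

\begin{mythm}\label{long}
Assume (A1)--(A3). Fix $M$ and $\theta>1$. There are $c,C>0$ and $N_0$ such that, for $N\ge N_0$, every $M$-regular symmetric linear Nash equilibrium has the following properties.

(i) Every interval of length $\theta t_N$ contains a time $t$ with $\operatorname{Var}(x^{(N)}(t)|W_0)\ge c$.

(ii) For every $\tau\ge3t_N$,
\[
\frac c{\log N}\le\frac1\tau\int_0^\tau\operatorname{Var}\big(x^{(N)}(t)\,\big|\,W_0\big)\,dt\le\frac C{\log N}.
\]

(iii) This conditional variance has no limit as $t\to\infty$, and $k(t,s)$ is not a function of $t-s$ alone.
\end{mythm}

\begin{proof}
(i) Suppose that $\|z\|<\delta$ on $[t_0,t_0+\theta t_N]$. Fix $1<\theta'<\theta$, and put $t_1=t_0+\theta't_N$. On $[t_0,t_1]$ we have $\|\chi\|\le C\delta+o(1)$. Given $\epsilon>0$, (\ref{F1}) and (\ref{rows}) therefore give $|k(t,\cdot)|_2\le\epsilon$ there, provided that $\delta$ is small and $N$ is large.

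Let $\iota=1_{[t_0,t_0+1]}$ and $y(t)=N\la z(t),\int\iota\,dW^{(N)}\ra$. Then $y=0$ before $t_0$, and
\[
|y|\le\sqrt N\|z\|,\qquad y'=\lambda y+\iota+\bk(Gy+\iota).
\]
Put $H(t)^2=\int_0^t(Gy+\iota)^2ds$. For all small $\epsilon$ we have $y(t_0+1)\ge1/2$ and $H(t_0+1)\le C$. Choose $C_1>G/\sqrt\lambda$, independent of $\epsilon$, such that $H<C_1y$ at time $t_0+1$.

Take $C_1\epsilon\le\lambda/2$. After time $t_0+1$, and while $H\le C_1y$, we have
\[
y'\ge(\lambda-C_1\epsilon)y,\qquad (H^2)'=G^2y^2<(C_1^2y^2)'.
\]
So $H\le C_1y$ persists up to $t_1$. Consequently,
\[
\|z(t_1)\|\ge cN^{-1/2}e^{(\lambda-C_1\epsilon)\theta't_N}.
\]
Choose $\epsilon$ with $(\lambda-C_1\epsilon)\theta'>\lambda$. The right side then tends to infinity with $N$, a contradiction.

(ii) The function $\|z(\cdot)\|$ is uniformly H\"older continuous. So the lower bound follows from (i) with $\theta=2$.

For the upper bound, put $\Sigma=\int_0^\tau(\|z\|^2+\|\hat\chi\|^2)dt$, with $\mathcal G_t=\mathcal Y_t$. Integrate (\ref{F}) with $\epsilon=CN^{-1/2}$. The function $F$ is bounded, and $\int_0^\tau\|\chi\|^2\le C(\Sigma+1)$. We obtain the first inequality below, and the second follows from (\ref{rows}) and (\ref{F1}):
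\begin{equation}\label{energy}
\Sigma\le C\Big(1+\frac\tau N+\int_0^\tau\|\tilde z\|^2dt\Big),\qquad \|\bk\|_{\rm HS}^2\le C\Big(\Sigma+\frac\tau N\Big).
\end{equation}
Here and below, operators act on the undiscounted space $L^2(0,\tau)$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.

We now compute the filtering error. Let $\varrho_j>0$ be the eigenvalues of $\bR\bR^\top$, which is the identity plus a Hilbert--Schmidt operator. This operator is the covariance of $\sqrt N\,dY^{(N)}$. By (\ref{split}), the covariance of $dY_1$ has eigenvalues $1+(\varrho_j-1)/N$.

Put $\gamma(x)=x-1-\log x$. A centered Gaussian law whose covariance has eigenvalues $x_j$ has entropy $\frac12\sum_j\gamma(x_j)$ relative to Wiener measure. The entropy in the opposite direction is $\frac12\sum_j\gamma(1/x_j)$. By Girsanov's theorem, each of these entropies is also half the expected energy of the drift of the process in its own filtration, with the expectation taken under the first of the two laws. This drift is $G\sqrt N\int T\,dY^{(N)}=G\sqrt Nz$ for $\sqrt NY^{(N)}$, and $G\,\E[z|\mathcal Y_t]$ for $Y_1$. Therefore
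\begin{gather}
\sum_j\gamma(\varrho_j)=NG^2\int_0^\tau\|z\|^2dt,\qquad \sum_j\gamma(1/\varrho_j)=G^2\|\bT\|_{\rm HS}^2\le C\tau,\label{sum}\\
\sum_j\gamma\Big(1+\frac{\varrho_j-1}N\Big)=G^2\int_0^\tau\big(\|z\|^2-\|\tilde z\|^2\big)dt.\nonumber
\end{gather}
Subtracting, we find
\begin{equation}\label{err}
G^2\int_0^\tau\|\tilde z\|^2dt=\sum_j\Big[\log\Big(1+\frac{\varrho_j-1}N\Big)-\frac1N\log\varrho_j\Big].
\end{equation}

Next we count the large eigenvalues. For $y\in L^2(0,\tau)$, put $x=\ba y$ and $g=(1-G\ba)y$. Then $x'=\lambda x+g$. If $x(\tau)=0$, it follows that $|x|_2\le|g|_2/\lambda$. So, on a subspace of codimension one,
\[
|(1-G\ba)y|_2\ge c_0|y|_2,\qquad c_0=(1+G/\lambda)^{-1}.
\]
Put $L_0=4/c_0^2$. On the span of the eigenvectors with $\varrho_j>L_0$, we have $|\bR^{-1}y|_2\le c_0|y|_2/2$. Since $\bR^{-1}=1-G\ba-G\ba\bk$, we get $|G\ba\bk y|_2\ge c_0|y|_2/2$ on the intersection of the two subspaces. Hence
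\begin{equation}\label{count}
\#\{j:\varrho_j>L_0\}\le1+C\|\bk\|_{\rm HS}^2 .
\end{equation}

Fix a small $\epsilon>0$, take $N$ large, and split the sum in (\ref{err}) into three parts.

If $\varrho_j\le L_0$, the term is at most $\gamma(\varrho_j)/N\le C\gamma(1/\varrho_j)/N$. By (\ref{sum}), these terms contribute at most $C\tau/N$.

If $L_0<\varrho_j<\epsilon N$, the term is at most $\epsilon$. By (\ref{count}) and (\ref{energy}), these terms contribute at most $C\epsilon(1+\Sigma+\tau/N)$.

If $\varrho_j\ge\epsilon N$, the term is at most $\epsilon\varrho_j/N+C_\epsilon\le2\epsilon\gamma(\varrho_j)/N+C_\epsilon$. Each such $j$ has $\gamma(1/\varrho_j)\ge\log(\epsilon N)-1$. By (\ref{sum}), these terms contribute at most $C\epsilon\Sigma+C_\epsilon\tau/\log N$.

Insert the three bounds into (\ref{energy}), and choose $\epsilon$ small enough to absorb $\Sigma$. We obtain $\Sigma\le C(1+\tau/\log N)$, which proves the upper bound.

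(iii) By (i), the upper limit of the variance is at least $c$. By (ii), its lower limit is at most $C/\log N$. So there is no limit for large $N$. If $k$ were a convolution kernel, then $S$ would be one as well. By (\ref{rows}), $\|z(t)\|$ would be nondecreasing and bounded, and hence convergent.
\end{proof}

\section{An example}

Consider the game
\[
dx_i=(u_i+2x^{(N)})dt+dW_i+\sigma_0\,dW_0,\qquad J_i=\E\int_0^\infty e^{-t/2}\Big(\frac32x_i^2+u_i^2\Big)dt .
\]
Here
\[
P=\kappa=\lambda=1,\qquad b=\frac32,\qquad h=2,\qquad K=\frac{\sqrt{33}-1}4>1 .
\]
So (A1)--(A3) and (\ref{uniq}) hold. Both Riccati equations have stabilizing solutions, but the usual strategies have infinite cost.

By Theorem \ref{exist}, uniformly regular symmetric linear equilibria exist for large $N$. In all of them, the first fluctuation occurs at $t_N=\frac12\log(2N)$, which is about $7.3$ for one million agents. Its limiting shape is the unique profile of
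\[
\varphi'=\varphi-\frac I{1+I}\psi,\qquad \psi'=\frac32\psi-2\varphi,\qquad I'=4\varphi^2 .
\]
Proposition \ref{profile} gives $I_\infty>3$, that is, $\int_{\mathbb R}\varphi^2dt>3/4$. By (\ref{rate}), the discounted error $\|x^{(N)}-\bar x\|_\rho$ has exact order $N^{-1/8}$. On a fixed finite horizon the error is $O(N^{-1/2})$, by (\ref{early}).

\section{Conclusions}

For the scalar game with additive noises, under (A1)--(A3), we have constructed exact decentralized equilibria for large populations. In every uniformly regular symmetric linear equilibrium, the agents correct a small error in the average only to second order, because they can hardly see it. The error therefore grows until it is macroscopic. Fluctuations of that size then recur indefinitely.

We have not shown that the equilibrium is unique, and we have not classified nonlinear or asymmetric equilibria. The shape of the later fluctuations and the uniqueness of the profile without (\ref{uniq}) remain open. So do the extensions to vector states and multiplicative noise.

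\end{document}
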